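\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof}. }{\hfill$\Box$\par\medskip}
\def\K{\mathcal K}
\def\C{\mathcal C}
\def\I{\mathcal I}
\def\V{\mathcal V}
\def\R{\mathbb R}
\def\D{{\rm D}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}

\title{Variational Analysis of the Projection onto Orthogonally Invariant Norm Cones beyond Twice Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

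\begin{document}
\maketitle

\begin{center}
\parbox{13.5cm}{\small
\textbf{Abstract.} Zhang, Zhang and Zhang gave a two-element formula for the B-subdifferential of the projection at a nonzero boundary point of a twice differentiable orthogonally invariant norm cone. For an arbitrary orthogonally invariant norm, we prove that this formula holds if and only if the norm is $C^{1,1}$ near the point. For norms with a power singularity, we compute the continuum that replaces it. This gives the B-subdifferential at every point for every Schatten $p$-norm cone, $1<p<\infty$. We also determine how accurate the directional derivative is. For $p\ne2$, the exact order of semismoothness of the projection is $\min\{r-2,1/(r-1)\}$, where $r=\max\{p,p/(p-1)\}$. Its largest value $(\sqrt5-1)/2$ is a universal threshold: no $C^2$ norm whose dual fails to be $C^2$ has a larger order.}
\end{center}

\section{Introduction}

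Let $\mathbb S^m$, $m\ge2$, be the space of real symmetric $m\times m$ matrices with the trace inner product, and let $\lambda(A)$ list the eigenvalues of $A$ in nonincreasing order. The orthogonally invariant norms on $\mathbb S^m$ are the functions $N=\psi\circ\lambda$, where $\psi$ is a permutation invariant norm on $\R^m$. As in \cite{ZZZ}, we call $\psi$ a symmetric gauge function and denote its dual norm by $\psi_*$. The $l_p$ norm $\varphi_p$ gives the Schatten $p$-norm $N_p$.

The Karush-Kuhn-Tucker system of the problem
$$
\min\ f_0(x)\quad{\rm s.t.}\quad g(x)\in\K:=\epi N\subset\mathbb S^m\times\R
$$
is an equation involving the projection $\Pi_\K$. Its stability is studied through the directional derivative and the B-subdifferential of $\Pi_\K$. The order of semismoothness of $\Pi_\K$ gives the guaranteed rate of Newton's method \cite{QS}.

Ding, Sun and Toh (2014) \cite{DST} proved that $\Pi_\K$ is strongly semismooth for the spectral and nuclear norms. Zhang, Zhang and Zhang (2023) \cite[Theorems 3.1 and 3.2]{ZZZ} computed the directional derivative and the B-subdifferential for smooth norms. At $z=(A,s)\in\bdry\K\setminus\{0\}$ they assume that $\psi$ is twice differentiable and state that
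\begin{equation}\label{two}
\partial_B\Pi_\K(z)=\Big\{\I,\ \I-\frac{vv^*}{\|v\|^2}\Big\},\qquad v=(\nabla N(A),-1).
\end{equation}
On the boundary of the polar cone they assume the same of $\psi_*$. For every Schatten norm with $p\neq2$, at least one of these assumptions fails.

Ding, Sun, Sun and Toh (2018, 2020) \cite{DSST18,DSST20} showed that spectral operators inherit directional differentiability and orders of semismoothness from the underlying vector mappings. Ding, Sarabi and Wang (2026) \cite{DSW} proved an analogous result for twice epi-differentiability. Such transfer theorems do not say what the order of the vector mapping is. Under a strict differentiability assumption, \cite{DSST20} also identifies the B-subdifferential of a spectral operator with that of its directional derivative at zero. At a smooth boundary point of $\K$, this can only produce (\ref{two}). Chen, Ma and Sun (2025) \cite{CMS} found slices of the semidefinite cone whose projections have arbitrarily small orders of semismoothness. For the classical relation between smoothness of a boundary and smoothness of the projection at exterior points, see Fitzpatrick and Phelps (1982) \cite{FP}.

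When exactly does (\ref{two}) hold, what replaces it, and how well does the directional derivative approximate $\Pi_\K$? We prove the following.
\begin{itemize}
\item[(i)] For every $\psi$, formula (\ref{two}) holds if and only if $\psi$ is $C^{1,1}$ near $\lambda(A)$ (Theorem \ref{thm:two}).
\item[(ii)] For norms with a power singularity, including Schatten norms, their positive combinations and a class of Orlicz norms, the B-subdifferential has an explicit parametrization (Theorem \ref{thm:type}). This completes the Schatten case (Theorem \ref{thm:schB}).
\item[(iii)] An approximation order above $(\sqrt5-1)/2$ forces second-order regularity of the norm or of its dual (Theorem \ref{thm:gap}). In particular, for a $C^{2,1}$ norm, $\Pi_\K$ is strongly semismooth if and only if the dual norm is $C^2$ (Corollary \ref{cor:strong}).
\item[(iv)] For Schatten cones we find the exact order at every point (Theorem \ref{thm:schO}). This shows that the thresholds in (iii) are sharp.
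\end{itemize}

Section \ref{sec:pre} collects the tools. Section \ref{sec:B} treats the B-subdifferential, and Section \ref{sec:O} the order of approximation. Section \ref{sec:S} specializes both to Schatten cones, and Section \ref{sec:C} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for Euclidean norms and the induced operator norms, $\I$ for identity operators, $uv^*$ for the operator $h\mapsto\langle v,h\rangle u$, and $\circ$ between matrices for the entrywise product. The set of orthogonal $P$ with $A=P\Diag(\lambda(A))P^T$ is $\mathcal O^m(A)$. A norm is called $C^k$ or $C^{k,\alpha}$, $0<\alpha\le1$, if it is so locally away from the origin. By \cite{LS}, $N$ is $C^2$ if $\psi$ is. Put
$$
\C=\epi\psi,\qquad \K_*=\epi(\psi_*\circ\lambda)=-\K^\circ,\qquad \mathcal D=(\mathbb S^m\times\R)\setminus(\K\cup\K^\circ).
$$
The B-subdifferential $\partial_B\Pi(z)$ of a projection $\Pi$ is the set of limits of $\D\Pi(z^k)$ along points of differentiability $z^k\to z$. Moreau's decomposition gives
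\begin{equation}\label{moreau}
\Pi_\K(z)=z+\Pi_{\K_*}(-z),\qquad \partial_B\Pi_\K(z)=\I-\partial_B\Pi_{\K_*}(-z).
\end{equation}
For orthogonal $P$ and $a\in\R^m$, Fan's inequality gives
\begin{equation}\label{spectral}
\Pi_\K(P\Diag(a)P^T,s)=(P\Diag(x)P^T,t),\qquad (x,t)=\Pi_\C(a,s);
\end{equation}
see the proof of \cite[Proposition 3.1]{ZZZ}. We use the following classical facts.
\begin{itemize}
\item[(F1)] If $z$ belongs to a closed convex set $C$, then $\Pi_C'(z;\cdot)$ is the projection onto the tangent cone $\mathcal T_C(z)$ \cite{Zar}.
\item[(F2)] Projections onto closed convex sets, and the mappings $\prox_\phi=(\I+\partial\phi)^{-1}$ for finite convex $\phi$, are nonexpansive gradients of convex functions. Their derivatives exist almost everywhere, are self-adjoint, and lie between $0$ and $\I$.
\item[(F3)] The subdifferential of a finite convex function $\phi$ is differentiable at almost every $X$. That is, $Y'=\nabla\phi(X)+\nabla^2\phi(X)H+o(\|H\|)$ uniformly for $Y'\in\partial\phi(X+H)$ \cite{Mig}.
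\item[(F4)] For $g:\R\to\R$ let $g^{[1]}(\sigma,\tau)=(g(\sigma)-g(\tau))/(\sigma-\tau)$ and $g^{[1]}(\tau,\tau)=g'(\tau)$. If $g$ is $C^1$, the matrix function $g$ has at $P\Diag(b)P^T$ the derivative $H\mapsto P[(g^{[1]}(b_i,b_j))\circ P^THP]P^T$ \cite[Theorem V.3.3]{Bha}.
\end{itemize}

\begin{definition}
Let $0<\rho\le1$ and let $\Pi$ be directionally differentiable at $z$. It is B-differentiable of order $\rho$ at $z$ if
$$\Pi(z+h)-\Pi(z)-\Pi'(z;h)=O(\|h\|^{1+\rho}).$$
It is semismooth of order $\rho$ at $z$ (strongly semismooth if $\rho=1$) if
\begin{equation}\label{ss}
\Pi(z+h)-\Pi(z)-Vh=O(\|h\|^{1+\rho})\quad\mbox{for }V\in{\rm conv}\,\partial_B\Pi(z+h).
\end{equation}
\end{definition}

Part (ii) of the next lemma is a case of the transfer results in \cite{DSST20}. We include a short proof for cones.

\begin{lemma}\label{lem:ss}
\begin{itemize}
\item[{\rm(i)}] The projection $\Pi$ onto a closed convex cone is semismooth of order $\rho$ at $z$ if and only if, along points of differentiability $z'\to z$,
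\begin{equation}\label{res}
\D\Pi(z')z-\Pi(z)=O(\|z'-z\|^{1+\rho}).
\end{equation}
In that case it is B-differentiable of order $\rho$ at $z$.
\item[{\rm(ii)}] If $\Pi_\C$ is semismooth of order $\rho$ at $(\lambda(A),s)$, then so is $\Pi_\K$ at $(A,s)$. If $\Pi_\K$ is B-differentiable of order $\rho$ at $(P\Diag(a)P^T,s)$, then so is $\Pi_\C$ at $(a,s)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Homogeneity gives $\D\Pi(z')z'=\Pi(z')$. Thus (\ref{res}) is (\ref{ss}) at points of differentiability, and the latter estimate passes to limits and convex combinations. Let $\phi(\tau)=\Pi(z+\tau h)-\Pi(z)$. By Clarke's mean value theorem \cite[Proposition 2.6.5]{Cla}, $\phi'(\tau)\in{\rm conv}\,\partial_B\Pi(z+\tau h)h$ for almost every $\tau$. Hence (\ref{ss}) gives $(\phi(\tau)/\tau)'=O(\tau^{\rho-1}\|h\|^{1+\rho})$. Integration over $(0,1]$ yields both the existence of $\Pi'(z;h)$ and the remainder estimate.

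(ii) The second assertion follows from (\ref{spectral}). For the first, let $z=(A,s)$, let $V=\D\Pi_\K(z')$ exist at $z'=(A',s')$, and put $\delta=\|z'-z\|$. Take $Q\in\mathcal O^m(A')$ and set $\tilde A=Q\Diag(\lambda(A))Q^T$, $\tilde z=(\tilde A,s)$. Then $\|\tilde z-z'\|\le\delta$. Since $Q$ diagonalizes both $\tilde A$ and $A'$, (\ref{spectral}) and the hypothesis give $V\tilde z-\Pi_\K(\tilde z)=O(\delta^{1+\rho})$.

The map $\Gamma\mapsto e^{-\Gamma}Ae^{\Gamma}$ from skew-symmetric matrices to the orbit of $A$ is a submersion at $0$. So $A=e^\Gamma\tilde Ae^{-\Gamma}$ with $\Gamma=O(\delta)$. Write $\Gamma\cdot(X,t)=(\Gamma X-X\Gamma,0)$. Orthogonal equivariance gives
$$
z=\tilde z+\Gamma\cdot z'+O(\delta^2),\quad \Pi_\K(z)=\Pi_\K(\tilde z)+\Gamma\cdot\Pi_\K(z')+O(\delta^2),\quad V(\Gamma\cdot z')=\Gamma\cdot\Pi_\K(z').
$$
Therefore $Vz-\Pi_\K(z)=V\tilde z-\Pi_\K(\tilde z)+O(\delta^2)$, which proves (\ref{res}).
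\end{proof}

A function is \emph{weakly convex near} a point if adding some multiple of $\|\cdot\|^2$ makes it convex on a neighbourhood of that point. The next lemma and the idea of its proof come from Daniilidis, Lewis, Malick and Sendov \cite{DLMS}.

\begin{lemma}\label{lem:wc}
If $\chi:\R^m\to\R$ is permutation invariant and weakly convex near $a=\lambda(A)$, then $\chi\circ\lambda$ is weakly convex near $A$.
\end{lemma}
\begin{proof}
Since $\|\lambda(X)\|=\|X\|$, we may assume that $\chi$ is convex near $a$. On a small closed ball centred at $a$, it is the maximum of its supporting affine functions at points of that ball. Their slopes $y$ are bounded, and the family is invariant under permutations fixing $a$. At a nonincreasing argument, the rearrangement inequality lets us keep only slopes that are nonincreasing within each block of equal entries of $a$.

For one large $\kappa$, all the corresponding vectors $y+\kappa a$ are nonincreasing, so the functions $\langle y+\kappa a,\lambda(\cdot)\rangle$ are convex by Fan's inequality. Hence $\chi\circ\lambda+\kappa\langle a,\lambda(\cdot)\rangle$ is convex near $A$. The last term is analytic near $A$, being a linear combination of sums over separated clusters of eigenvalues.
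\end{proof}

\section{B-subdifferential of the Projection onto Norm Cone $\K$}\label{sec:B}

\subsection{The Formula for $\D\Pi_\K(z)$}

For $B\in\mathbb S^m$ and $\mu>0$ put
\begin{equation}\label{par}
X=\prox_{\mu N}(B),\quad Y=\frac{B-X}{\mu}\in\partial N(X),\quad v=(Y,-1),\quad z=(B,N(X)-\mu).
\end{equation}
Then $z=(X,N(X))+\mu v$ and $\Pi_\K(z)=(X,N(X))$. The points of $\mathcal D$ are exactly those obtained with $X\ne0$, and $\mu$ is the last component of $\Pi_\K(z)-z$. For an operator $0\preceq W\preceq\I$ on $\mathbb S^m$ define
\begin{equation}\label{V}
\V(W,Y)=\bar W-\frac{(\bar Wv)(\bar Wv)^*}{\langle v,\bar Wv\rangle},\qquad
\bar W=\begin{bmatrix}W&0\\0&1\end{bmatrix},\quad v=(Y,-1).
\end{equation}
The denominator is at least $1$, so $\V$ is continuous. Since $\langle h,\V(W,Y)h\rangle=\min_\tau\langle h-\tau v,\bar W(h-\tau v)\rangle$, we have
\begin{equation}\label{ker}
\dim\ker\V(W,Y)=1+\dim\ker W.
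\end{equation}

The following is \cite[Proposition 3.2]{ZZZ} without its smoothness assumption. For related links between proximal mappings and epigraphical projections, see \cite{MSZ,FGH}. The proof works for any norm on a Euclidean space, so we may also apply it to $\psi$ and $\C$.

\begin{proposition}\label{prop:D}
Let $z\in\mathcal D$ be given by (\ref{par}). Then $\D\Pi_\K(z)$ exists if and only if $W=\D\prox_{\mu N}(B)$ exists. In that case $\D\Pi_\K(z)=\V(W,Y)$ and $WX=X$. If $\partial N$ is differentiable at $X$, then $W$ exists and equals $(\I+\mu\nabla^2N(X))^{-1}$.
\end{proposition}
\begin{proof}
Write $z=(B,s)$. Use primes for the quantities attached to a nearby point $z'$, and $\Delta$ for differences. Each of $\Delta X,\Delta\mu,\Delta Y$ is $O(\|\Delta z\|)$. From $\langle Y,\Delta X\rangle\le N(X')-N(X)\le\langle Y',\Delta X\rangle$ we get $\langle v,\Delta\Pi_\K\rangle=O(\|\Delta z\|^2)$.

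Suppose that $W$ exists. We have $X'=\prox_{\mu N}(B'-\Delta\mu\,Y')$ and $N(X')=s'+\mu'$, so
$$\Delta\Pi_\K=\bar W(\Delta z-\Delta\mu\,v)+o(\|\Delta z\|).$$
Pairing with $v$ gives $\Delta\mu=\langle\bar Wv,\Delta z\rangle/\langle v,\bar Wv\rangle+o(\|\Delta z\|)$. Hence $\D\Pi_\K(z)=\V(W,Y)$.

Conversely, let $V=\D\Pi_\K(z)$ exist. Then $Vv=0$. For $e=(0,1)$ we have $\langle e,Ve\rangle<1$, since otherwise $Ve=e$ and $e\perp v$, which is false. Vary $B$ in (\ref{par}) with $\mu$ fixed. Then $\Delta z=O(\|\Delta B\|)$ and
$$(\Delta X,\Delta s)=V(\Delta B,\Delta s)+o(\|\Delta B\|).$$
The last row expresses $\Delta s$ as a linear function of $\Delta B$ up to $o(\|\Delta B\|)$. The first row then does the same for $\Delta X$, so $W$ exists.

The identity $WX=X$ follows from $\prox_{\mu N}(B+\tau X)=(1+\tau)X$ for $\tau>0$. The last assertion follows from $\Delta B=\Delta X+\mu\Delta Y$ and $\|\Delta X\|\le\|\Delta B\|$, again with $\mu$ fixed.
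\end{proof}

Now let $z=(A,s)\in\bdry\K\setminus\{0\}$. Let $\mathcal L(A)$ be the set of limits of the pairs
$$\big(\D\prox_{\mu_kN}(B_k),\,Y_k\big)\qquad\mbox{as } B_k\to A,\ \mu_k\downarrow0,$$
where the derivatives exist and $Y_k$ is given by (\ref{par}). These pairs are bounded, because $\|Y_k\|$ is at most the Lipschitz constant $\ell$ of $N$. A point (\ref{par}) tends to $z$ exactly when $(B,\mu)\to(A,0)$. By (F1), $\Pi_\K$ is not differentiable on $\bdry\K$, so its points of differentiability near $z$ lie in $\inter\K$ or in $\mathcal D$. Proposition \ref{prop:D} therefore gives
\begin{equation}\label{lim}
\partial_B\Pi_\K(z)=\{\I\}\cup\{\V(W,Y):(W,Y)\in\mathcal L(A)\}.
\end{equation}

\subsection{The Two-element Formula}

\begin{theorem}\label{thm:two}
Let $\psi$ be any symmetric gauge function and let $z=(A,s)\in\bdry\K\setminus\{0\}$. The following are equivalent:
\begin{itemize}
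\item[{\rm(i)}] $\psi$ is differentiable near $\lambda(A)$ with Lipschitz continuous gradient;
\item[{\rm(ii)}] $N$ is differentiable at $A$ and (\ref{two}) holds;
\item[{\rm(iii)}] $\partial_B\Pi_\K(z)$ has at most two elements.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (i). By Lemma \ref{lem:wc}, $-N$ is weakly convex near $A$. As $N$ is convex, it is $C^{1,1}$ near $A$. Let $L$ be a local Lipschitz constant of $\nabla N$. For small fixed $\mu$ and $B$ near $A$ we have $\|\Delta B-\Delta X\|=\mu\|\Delta Y\|\le\mu L\|\Delta B\|$, so
\begin{equation}\label{IW}
\|\I-\D\prox_{\mu N}(B)\|\le\mu L
\end{equation}
wherever the derivative exists. Thus $\mathcal L(A)=\{(\I,\nabla N(A))\}$, and (\ref{lim}) gives (ii). Clearly (ii) implies (iii).

Assume (iii). By (F3), $\partial N$ is differentiable at some points $X_k\to A$. Choose $\mu_k\downarrow0$ with $\mu_k\|\nabla^2N(X_k)\|\to0$ and put $B_k=X_k+\mu_k\nabla N(X_k)$. Proposition \ref{prop:D} shows that $\mathcal L(A)$ contains a pair $(\I,Y)$. So the two elements of $\partial_B\Pi_\K(z)$ have kernels of dimensions $0$ and $1$. By (\ref{ker}), every $W$ occurring in $\mathcal L(A)$ is nonsingular.

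By compactness, there are $\eta,r>0$ such that $\D\prox_{\mu N}(B)\succeq\eta\I$ whenever the derivative exists, $\|B-A\|<2r$ and $\mu\ell\le r$. Fix $\mu=r/\ell$. The Lipschitz mapping $\prox_{\mu N}$ is then strongly monotone with modulus $\eta$ on this ball. Let $X,X'$ be at distance less than $r$ from $A$, and let $Y\in\partial N(X)$, $Y'\in\partial N(X')$. The points $X+\mu Y$ and $X'+\mu Y'$ lie in the ball, so
$$\eta\|X-X'+\mu(Y-Y')\|\le\|X-X'\|.$$
Hence $\partial N$ is single-valued and Lipschitz near $A$. Restriction to the matrices $P\Diag(x)P^T$, with $P\in\mathcal O^m(A)$, gives (i).
\end{proof}

\begin{remark}\rm
Twice differentiability alone does not imply (i), so the hypothesis in \cite[Theorem 3.2(iv)]{ZZZ} should be read as twice \emph{continuous} differentiability. To see this, let $\kappa\ge0$ be an even sum of smooth bumps of height $k$ and width $4^{-k}$ at $\pm1/k$, $k\ge3$. Let $\eta$ be its second primitive with $\eta(0)=\eta'(0)=0$. Since $\eta'(\tau)=o(|\tau|)$, the function $\eta$ is twice differentiable everywhere. Multiply it by an even smooth cutoff that equals $1$ near $0$ and is supported in $(-1/2,1/2)$, and let $\tilde\eta$ be the $\pi/2$-periodic extension. For small $\varepsilon>0$ we have $1+\varepsilon\tilde\eta>0$ and $1+\varepsilon(\tilde\eta+\tilde\eta'')>0$. Thus
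$$\psi(r\cos\tau,r\sin\tau)=r\big(1+\varepsilon\tilde\eta(\tau-\pi/4)\big)$$
is a twice differentiable symmetric gauge function on $\R^2$. Its Hessian is unbounded near $(1,1)$.
\end{remark}

\subsection{Norms with a Power Singularity}

Fix $p\in(1,2)$, and let $\theta(x)=p^{-1}\sum_i|x_i|^p$ and $f(\tau)=|\tau|^{p-1}{\rm sgn}(\tau)$.

\begin{definition}
The gauge $\psi$ has type $p$ at $a\ne0$ if there is $c>0$ such that, for every $\varepsilon>0$, both $(1+\varepsilon)c\theta-\psi$ and $\psi-(1-\varepsilon)c\theta$ are weakly convex near $a$.
\end{definition}

\begin{lemma}\label{lem:orlicz}
Let $\Phi:\R\to\R$ be even, convex and $C^1$, with $\Phi(0)=0$. Suppose that it is $C^2$ away from $0$ and that $|\tau|^{2-p}\Phi''(\tau)$ has a finite positive limit at $0$. Then the Orlicz norm $\psi(x)=\inf\{t>0:\sum_i\Phi(x_i/t)\le1\}$ has type $p$ at every $a\neq0$. In particular, so does $\varphi_p$.
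\end{lemma}
\begin{proof}
Put $u=x/\psi(x)$. By the implicit function theorem, $\psi$ is $C^1$. When $x$ has no zero coordinate, differentiating $\sum_i\Phi(u_i)=1$ twice gives
$$
\nabla^2\psi(x)[h,h]=\frac{\sum_i\Phi''(u_i)\big(h_i-u_i\langle\nabla\psi(x),h\rangle\big)^2}{\psi(x)\sum_i\Phi'(u_i)u_i}.
$$
The products $\Phi''(u_i)u_i$ are bounded. So, as $x\to a$, this equals $(c+o(1))\nabla^2\theta(x)[h,h]+O(\|h\|^2)$ for some $c>0$. It remains to note that a $C^1$ function on a ball is convex if its Hessian is positive semidefinite off the coordinate hyperplanes. Indeed, it is convex on each segment meeting them finitely often, and these segments are dense.
\end{proof}

Type $p$ is preserved on adding a $C^{1,1}$ gauge or a gauge of type $p'\in(p,2)$, because $\varepsilon|\tau|^p-|\tau|^{p'}$ is locally weakly convex. Thus a finite positive combination of norms $\varphi_{p_j}$, with $p_j<\infty$ and $\min_jp_j=p$, has type $p$.

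The divided difference $f^{[1]}$ is positive and continuous on $\R^2\setminus\{0\}$, and homogeneous of degree $p-2<0$. Hence
$$
\omega(\sigma,\tau)=\begin{cases}0&\sigma=\tau=0,\\ 1&\max\{|\sigma|,|\tau|\}=\infty,\\ (1+f^{[1]}(\sigma,\tau))^{-1}&\mbox{otherwise}\end{cases}
$$
is continuous on $[-\infty,\infty]^2$. For orthogonal $P$ and $\xi\in[-\infty,\infty]^m$ define
$$
S_{P,\xi}H=P\big[(\omega(\xi_i,\xi_j))\circ P^THP\big]P^T,\qquad
\Xi(A)=\{\xi:|\xi_i|=\infty\mbox{ whenever }\lambda_i(A)\ne0\}.
$$
If $P\in\mathcal O^m(A)$ and $\xi\in\Xi(A)$, then $S_{P,\xi}$ changes only the block of $H$ on $\ker A$. The form of the next result is analogous to Malick and Sendov's description for the semidefinite cone \cite{MS}, which also uses limits of divided differences.

\begin{theorem}\label{thm:type}
Let $z=(A,s)\in\bdry\K\setminus\{0\}$ and let $\psi$ have type $p$ at $\lambda(A)$. Then $N$ is $C^1$ near $A$, and
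\begin{equation}\label{main}
\partial_B\Pi_\K(z)=\{\I\}\cup\big\{\V(S_{P,\xi},\nabla N(A)):P\in\mathcal O^m(A),\ \xi\in\Xi(A)\big\}.
\end{equation}
This set is (\ref{two}) if $A$ is nonsingular, and it is uncountable if $A$ is singular.
\end{theorem}
\begin{proof}
We compare $N$ with $c\Theta$, where $\Theta=\theta\circ\lambda$. The function $\Theta$ is convex and $C^1$, with $\nabla\Theta(X)=f(X)$. So $\prox_{c\mu\Theta}$ is the matrix function generated by $g=({\rm id}+c\mu f)^{-1}$, which is $C^1$ with $g'(0)=0$. Let $X=P\Diag(x)P^T$. By (F4) and the homogeneity of $f^{[1]}$,
\begin{equation}\label{model}
S(X,\mu):=\D\prox_{c\mu\Theta}(X+c\mu f(X))=S_{P,\xi},\qquad \xi=(c\mu)^{-1/(2-p)}x.
\end{equation}
By continuity of $\omega$ and compactness of the orthogonal group, $S(\cdot,\mu)$ is continuous.

Fix $\varepsilon\in(0,1)$. By Lemma \ref{lem:wc}, there are $L>0$ and an open ball $U$ around $A$ on which
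$$(1+\varepsilon)c\Theta-N+\tfrac L2\|\cdot\|^2\quad\mbox{and}\quad N-(1-\varepsilon)c\Theta+\tfrac L2\|\cdot\|^2$$
are convex. The sum of $N$ and the first of these is differentiable. Hence the convex function $N$ is differentiable, and so $C^1$, on $U$.

Put $F_0=\frac12\|\cdot\|^2+c\mu\Theta$ and $F_1=\frac12\|\cdot\|^2+\mu N$. If $\mu L\le\varepsilon$, then $(1+\varepsilon)F_0-F_1$ and $F_1-(1-\varepsilon)F_0$ are convex on $U$. Let $X=\prox_{\mu N}(B)\in U$ and
$$R_j(E)=F_j(X+E)-F_j(X)-\langle\nabla F_j(X),E\rangle,\qquad j=0,1.$$
Then $(1-\varepsilon)R_0\le R_1\le(1+\varepsilon)R_0$ near $0$. These three functions are strongly convex and minimized at $0$, so the maximizers defining their conjugates at $H$ tend to $0$ with $H$. For small $H$ it follows that
$$
(1+\varepsilon)R_0^*\Big(\frac H{1+\varepsilon}\Big)\le R_1^*(H)\le(1-\varepsilon)R_0^*\Big(\frac H{1-\varepsilon}\Big).
$$
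We have $\nabla R_1^*(H)=\prox_{\mu N}(B+H)-X$. If $W=\D\prox_{\mu N}(B)$ exists, then $R_1^*(H)=\frac12\langle H,WH\rangle+o(\|H\|^2)$. The same expansion holds for $R_0^*$ with $S(X,\mu)$ in place of $W$. Consequently
$$(1+\varepsilon)^{-1}S(X,\mu)\preceq W\preceq(1-\varepsilon)^{-1}S(X,\mu).$$
As $\varepsilon$ is arbitrary, along all points of differentiability we have
\begin{equation}\label{comp}
\D\prox_{\mu N}(B)-S(\prox_{\mu N}(B),\mu)\to0\qquad\mbox{as }(B,\mu)\to(A,0).
\end{equation}

Let $(W,Y)\in\mathcal L(A)$, with defining sequence $(B_k,\mu_k)$. Then $X_k\to A$, so $Y=\nabla N(A)$. Write $S(X_k,\mu_k)=S_{P_k,\xi^k}$ as in (\ref{model}), with $P_k\in\mathcal O^m(X_k)$. A subsequence of $(P_k,\xi^k)$ converges to some $(P,\xi)\in\mathcal O^m(A)\times\Xi(A)$. By (\ref{comp}), $W=S_{P,\xi}$.

Conversely, take $(P,\xi)\in\mathcal O^m(A)\times\Xi(A)$ and $\mu_k\downarrow0$. Put $\delta_k=(c\mu_k)^{1/(2-p)}$ and $X_k=P\Diag(x^k)P^T$, where
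$$
x_i^k=\begin{cases}\lambda_i(A)&\lambda_i(A)\ne0,\\ \delta_k\xi_i&\lambda_i(A)=0,\ |\xi_i|<\infty,\\ \sqrt{\delta_k}&\mbox{otherwise}.\end{cases}
$$
Then $X_k\to A$ and $S(X_k,\mu_k)\to S_{P,\xi}$. Choose a point of differentiability $B_k$ of $\prox_{\mu_kN}$ within $1/k$ of $X_k+\mu_k\nabla N(X_k)$, and so close to it that
$$\|S(\prox_{\mu_kN}(B_k),\mu_k)-S(X_k,\mu_k)\|\le1/k.$$
Now (\ref{comp}) gives $(S_{P,\xi},\nabla N(A))\in\mathcal L(A)$. Together with (\ref{lim}), this proves (\ref{main}).

If $A$ is nonsingular, every $S_{P,\xi}$ in (\ref{main}) is $\I$. Otherwise, let all the free entries of $\xi$ equal $\tau\in[0,\infty]$. This is a continuous path in (\ref{main}), and its endpoints have different ranks by (\ref{ker}).
\end{proof}

By (\ref{moreau}), Theorems \ref{thm:two} and \ref{thm:type}, applied to $\psi_*$ and $-z$, give the corresponding results on $\bdry\K^\circ\setminus\{0\}$. At the origin $\Pi_\K$ is not differentiable, and $\D\Pi_\K$ is constant along rays. Compactness of the unit sphere thus gives
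\begin{equation}\label{apex}
\partial_B\Pi_\K(0)=\bigcup_{\|z\|=1}\partial_B\Pi_\K(z).
\end{equation}

\section{Order of Approximation by $\Pi_\K'(z;\cdot)$}\label{sec:O}

\subsection{Sufficient Conditions}

\begin{proposition}\label{prop:suff}
Let $z=(A,s)$.
\begin{itemize}
\item[{\rm(i)}] If $z\in\inter\K\cup\inter\K^\circ\cup\{0\}$, then $\Pi_\K$ is strongly semismooth at $z$.
\item[{\rm(ii)}] If $z\in\bdry\K\setminus\{0\}$ and $\psi$ is $C^{1,1}$ near $\lambda(A)$, then $\Pi_\K$ is strongly semismooth at $z$. The same holds if $z\in\bdry\K^\circ\setminus\{0\}$ and $\psi_*$ is $C^{1,1}$ near $\lambda(A)$.
\item[{\rm(iii)}] If $z\in\mathcal D$ and $\psi$ or $\psi_*$ is $C^{2,\alpha}$, then $\Pi_\K$ is semismooth of order $\alpha$ at $z$.
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:ss} and (\ref{moreau}), it suffices to verify (\ref{res}) for $\Pi_\C$ under the assumptions on $\psi$. In (i) its left side vanishes. In (iii), Proposition \ref{prop:D} shows that $\D\Pi_\C$ is locally $\alpha$-H\"older continuous.

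For (ii), write $z=(a,\psi(a))$ and $\delta=\|z'-z\|$. The left side of (\ref{res}) vanishes for $z'\in\inter\C$. At any other nearby point of differentiability, let $x,y,\mu,v,W$ be the quantities attached to $z'$ in Proposition \ref{prop:D}. Then $\|x-a\|+\mu=O(\delta)$. Since $Wx=x$, we have $\bar Wz-z=((\I-W)(x-a),0)$. Moreover,
$$0\le-\langle v,z\rangle=\psi(a)-\langle y,a\rangle\le\langle y-\nabla\psi(a),x-a\rangle.$$
Substitution in (\ref{V}) gives
\begin{equation}\label{est}
\D\Pi_\C(z')z-z=O\big(\|(\I-W)(x-a)\|+\|y-\nabla\psi(a)\|\,\|x-a\|\big).
\end{equation}
This estimate uses only the differentiability of $\psi$ at $a$. Under the assumption of (ii), the bound (\ref{IW}) holds for $\psi$ by the same argument, and both terms are $O(\delta^2)$.
\end{proof}

\subsection{Necessary Conditions}

The orders at two points of the same normal ray cannot both be large unless the directional derivative is nondegenerate in the following sense.

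\begin{lemma}\label{lem:range}
Let $C$ be a closed convex set, $z\in C$, and let $v$ be normal to $C$ at $z$. Suppose that $\Pi_C$ is B-differentiable of order $\rho$ at $z$ and of order $\sigma$ at $z+v$. If $\rho(1+\sigma)>1$, then the closure of the range of $\Pi_C'(z+v;\cdot)$ contains $\mathcal T_C(z)\cap v^\perp$.
\end{lemma}
\begin{proof}
Let $d\in\mathcal T_C(z)\cap v^\perp$. By (F1), $\Pi_C'(z;v+d)=d$. Hence, as $\tau\downarrow0$,
$$z_\tau:=\Pi_C(z+\tau(v+d))=z+\tau d+O(\tau^{1+\rho}).$$
The vector $v_\tau=(z+\tau(v+d)-z_\tau)/\tau=v+O(\tau^\rho)$ is normal to $C$ at $z_\tau$. So $h_\tau=z_\tau+v_\tau-z-v$ is $O(\tau^\rho)$ and satisfies $\Pi_C(z+v+h_\tau)=z_\tau$. Expanding at $z+v$ gives
$$\tau d+O(\tau^{1+\rho})=\Pi_C'(z+v;h_\tau)+O(\tau^{\rho(1+\sigma)}).$$
Dividing by $\tau$ shows that $\Pi_C'(z+v;h_\tau/\tau)\to d$.
\end{proof}

Let $\gamma=(\sqrt5-1)/2$, so that $\gamma(1+\gamma)=1$.

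\begin{theorem}\label{thm:gap}
Let $\psi$ be any symmetric gauge function, and suppose that $\Pi_\K$ is B-differentiable of order $\rho$ at every point.
\begin{itemize}
\item[{\rm(i)}] If $\rho>\gamma$ and $\psi$ is differentiable at $a$, then $y-\nabla\psi(a)=O(\|x-a\|)$ for $y\in\partial\psi(x)$ as $x\to a$.
\item[{\rm(ii)}] If $\rho>\gamma$ and $\psi$ is $C^2$, then $\psi_*$ is $C^2$.
\item[{\rm(iii)}] If $\psi$ is $C^{k,\alpha}$ with $k\in\{2,3\}$ and $\rho>1/(k+\alpha-1)$, then $\psi_*$ is $C^2$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:ss}, $\Pi_\C$ and $\Pi_{\C^\circ}=\I-\Pi_\C$ are B-differentiable of order $\rho$ everywhere.

(i) Let $z=(a,\psi(a))$, $v=(\nabla\psi(a),-1)$ and $G=\Pi_\C'(z+v;\cdot)$. By Lemma \ref{lem:range}, the closure of the range of $G$ contains $v^\perp$. If the assertion fails, there are $x_j\to a$ and $y_j\in\partial\psi(x_j)$ with $\|x_j-a\|=o(\tau_j)$, where $0<\tau_j=\|y_j-\nabla\psi(a)\|\to0$.

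Put $z_j=(x_j,\psi(x_j))+(y_j,-1)$. Along a subsequence, $(z_j-z-v)/\tau_j$ tends to a unit vector $e$ with last component $0$. Since $\Pi_\C(z_j)-z=o(\tau_j)$, we have $G(e)=0$. The mapping $G$ is monotone and positively homogeneous, so $\langle G(h),h-\tau e\rangle\ge0$ for all $h$ and all $\tau>0$. Thus $\langle G(h),e\rangle\le0$ for all $h$. This forces $e\in\R v$, which is impossible.

For (ii) and (iii), suppose that $\psi$ is $C^2$ and $\psi_*$ is not. If $\ker\nabla^2\psi(u)=\R u$ for all $u\ne0$, then $\psi^2/2$ has a positive definite Hessian away from $0$. Its gradient then has the inverse $\nabla(\psi_*^2/2)$, which is $C^1$ away from $0$ by the inverse function theorem. This is excluded, so $\dim\ker\nabla^2\psi(u_0)\ge2$ for some $u_0\ne0$.

Put $y=\nabla\psi(u_0)$ and $w=(y,-1)\in\C^\circ$, and write $\bar x=(x,\langle y,x\rangle)$ for $x\in\R^m$. The normal cone to $\C^\circ$ at $w$ is
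$$\mathcal F=\C\cap w^\perp=\{\bar x:\psi(x)=\langle y,x\rangle\}.$$
If $0\ne\bar x\in\mathcal F$, then $x$ minimizes $\psi-\langle y,\cdot\rangle$, so $\nabla\psi(x)=y$. We claim that there are nonzero $u,d$ with
\begin{equation}\label{flat}
\bar u\in\mathcal F,\qquad\nabla^2\psi(u)d=0,\qquad\bar d\in\mathcal F^\circ\cap\bar u^\perp=\mathcal T_{\C^\circ}(w)\cap\bar u^\perp.
\end{equation}
If $\mathcal F$ is a ray, take $u=u_0$ and a nonzero $d\in\ker\nabla^2\psi(u_0)$ with $\bar d\perp\bar u$. Otherwise the pointed cone $\mathcal F$ has a nonzero relative boundary point $\bar u$. Let $\bar d$ be a nonzero outer normal to $\mathcal F$ at $\bar u$ within ${\rm span}\,\mathcal F$. For $\bar x\in\mathcal F$ and small $\tau\geq0$ we have $\nabla\psi(u+\tau x)=y$, so $\nabla^2\psi(u)x=0$. By linearity $\nabla^2\psi(u)d=0$, which proves the claim.

(ii) By Proposition \ref{prop:D} with $\mu=1$,
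$$\D\Pi_\C(w+\bar u)=\V\big((\I+\nabla^2\psi(u))^{-1},y\big).$$
This self-adjoint operator fixes $\bar d$, by (\ref{flat}) and $\bar d\perp w$. So the range of $\D\Pi_{\C^\circ}(w+\bar u)$ is orthogonal to $\bar d$. But Lemma \ref{lem:range}, applied to $\C^\circ$ at $w$ with normal $\bar u$, places $\bar d$ in that range. This is a contradiction.

(iii) Put $r=k+\alpha$ and $b(\varepsilon)=\psi(u+\varepsilon d)-\langle y,u+\varepsilon d\rangle\ge0$. Then $b(0)=b'(0)=b''(0)=0$. If $k=3$, nonnegativity also gives $b'''(0)=0$. Thus $b(\varepsilon)=O(\varepsilon^r)$. The point $x_\varepsilon=\bar u+\varepsilon\bar d+(0,b(\varepsilon))$ lies in $\C$. For small $\varepsilon,\tau>0$, (\ref{flat}) and (F1) give
$$
\tau\varepsilon\|\bar d\|^2+O(\varepsilon^r)=\langle w+\tau\bar d,x_\varepsilon\rangle\le\|x_\varepsilon\|\dist(w+\tau\bar d,\C^\circ)=O(\tau^{1+\rho}).
$$
Take $\varepsilon=\tau^\kappa$ with $1/(r-1)<\kappa<\rho$. Both error terms are then $o(\tau\varepsilon)$, a contradiction.
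\end{proof}

\begin{corollary}\label{cor:strong}
If $\psi$ is $C^{2,1}$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\Pi_\K$ is strongly semismooth everywhere;
\item[{\rm(ii)}] for some $\rho>1/2$, $\Pi_\K$ is B-differentiable of order $\rho$ everywhere;
\item[{\rm(iii)}] $\psi_*$ is $C^2$;
\item[{\rm(iv)}] $\partial_B\Pi_\K(z)$ has at most two elements for every $z\ne0$.
\end{itemize}
\end{corollary}
\begin{proof}
Lemma \ref{lem:ss} and Theorem \ref{thm:gap}(iii) give (i)$\Rightarrow$(ii)$\Rightarrow$(iii). By Proposition \ref{prop:D}, $\Pi_\K$ is $C^1$ off $\bdry\K\cup\bdry\K^\circ$. So Theorem \ref{thm:two} and (\ref{moreau}) show that (iv) holds exactly when $\psi_*$ is $C^{1,1}$. This property follows from (iii), and it implies (i) by Proposition \ref{prop:suff}.
\end{proof}

\section{Variational Analysis of the Schatten $p$-norm Cone}\label{sec:S}

Let $\K_p=\epi N_p$ and $q=p/(p-1)$. By (\ref{moreau}), results for $\K_p$ at $z$ translate into results for $\K_q$ at $-z$. We therefore state the two theorems for $1<p<2$. In this range $\varphi_q$ is $C^{2,\min\{1,q-2\}}$.

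\subsection{B-subdifferential of $\Pi_{\K_p}(z)$}

Cases (i)--(iii) and (v) below are covered by \cite{ZZZ}. Case (iv) is not, and it makes (vi) explicit.

\begin{theorem}\label{thm:schB}
Let $1<p<2$ and $z=(A,s)$.
\begin{itemize}
\item[{\rm(i)}] If $z\in\inter\K_p$, then $\partial_B\Pi_{\K_p}(z)=\{\I\}$.
\item[{\rm(ii)}] If $z\in\inter\K_p^\circ$, then $\partial_B\Pi_{\K_p}(z)=\{0\}$.
\item[{\rm(iii)}] If $z\in\mathcal D$ and $(X,t)=\Pi_{\K_q}(-z)$, then
$$\partial_B\Pi_{\K_p}(z)=\big\{\I-\V\big((\I+(t+s)\nabla^2N_q(X))^{-1},\nabla N_q(X)\big)\big\}.$$
\item[{\rm(iv)}] If $z\in\bdry\K_p\setminus\{0\}$ and $v=(f(A/s),-1)$, then
$$\partial_B\Pi_{\K_p}(z)=\{\I\}\cup\left\{\begin{bmatrix}S_{P,\xi}&0\\0&1\end{bmatrix}-\frac{vv^*}{\|v\|^2}:P\in\mathcal O^m(A),\ \xi\in\Xi(A)\right\}.$$
\item[{\rm(v)}] If $z\in\bdry\K_p^\circ\setminus\{0\}$ and $w=(\nabla N_q(A),1)$, then $\partial_B\Pi_{\K_p}(z)=\{0,\ ww^*/\|w\|^2\}$.
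\item[{\rm(vi)}] $\partial_B\Pi_{\K_p}(0)$ is the union of the sets in {\rm(i)--(v)} over all unit vectors $z$.
\end{itemize}
\end{theorem}
\begin{proof}
Cases (i) and (ii) are immediate. Since $N_q$ is $C^2$, cases (iii) and (v) follow from Proposition \ref{prop:D}, Theorem \ref{thm:two} and (\ref{moreau}). For (iv), apply Lemma \ref{lem:orlicz} and Theorem \ref{thm:type}. The gradient $\nabla N_p(A)=f(A/s)$ vanishes on $\ker A$, so $S_{P,\xi}$ fixes it, and (\ref{V}) takes the stated form. Case (vi) is (\ref{apex}).
\end{proof}

For example, let $\ker A$ be spanned by a unit vector $u$, and put $e=(uu^T,0)$. Then the set in (iv) consists of $\I$ and the segment $\{\I-vv^*/\|v\|^2-\tau ee^*:0\le\tau\le1\}$.

\subsection{Order of Semismoothness of $\Pi_{\K_p}(z)$}

\begin{theorem}\label{thm:schO}
Let $1<p<2$, $z=(A,s)$ and
$$
\rho(z)=\begin{cases}p-1&\mbox{if $A$ is singular and }z\in\bdry\K_p\setminus\{0\},\\
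\min\{1,q-2\}&\mbox{if $A$ is singular and }z\in\mathcal D,\\
1&\mbox{otherwise}.\end{cases}
$$
Then $\Pi_{\K_p}$ is semismooth and B-differentiable of order $\rho(z)$ at $z$. It has neither property for any order in $(\rho(z),1]$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:ss} we may work with $\C=\epi\varphi_p$ and $z=(a,s)$, where $a=\lambda(A)$. For $z'=(b,s')\notin\C\cup\C^\circ$, the projection $(x,t)$ satisfies
\begin{equation}\label{coord}
b_i=x_i+\mu f(x_i/t),\qquad\mu=t-s'>0.
\end{equation}
In particular, $x_i=0$ exactly when $b_i=0$. The norm $\varphi_p$ is $C^\infty$ off the coordinate hyperplanes, and $\varphi_q$ is $C^{2,\min\{1,q-2\}}$. Propositions \ref{prop:D} and \ref{prop:suff} thus give the asserted semismoothness in the second and third cases.

In the first case we use (\ref{est}), with $\delta=\|z'-z\|$. Since $f$ is $(p-1)$-H\"older continuous, $y-\nabla\varphi_p(a)=O(\delta^{p-1})$. If $b$ has no zero coordinate, then
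$$
\I-W=\mu W\nabla^2\varphi_p(x),\qquad
\nabla^2\varphi_p(x)=(p-1)\big[t^{1-p}\Diag(|x_i|^{p-2})-t^{-1}yy^T\big].
$$
The quantity $|x_i|^{p-2}|x_i-a_i|$ is $O(\delta)$ if $a_i\ne0$. It equals $|x_i|^{p-1}=O(\delta^{p-1})$ if $a_i=0$. As $\mu=O(\delta)$ and $\|W\|\le1$, both terms in (\ref{est}) are $O(\delta^p)$. Because $\varphi_q$ is $C^2$, $\D\Pi_\C$ is continuous outside $\C\cup\C^\circ$, so the resulting bound extends to $b$ with zero coordinates. This proves (\ref{res}) with $\rho=p-1$.

For sharpness, choose $i$ with $a_i=0$ and let $h=(e_i,0)$, where $e_i$ is the $i$th coordinate vector. In the first case $h\in\mathcal T_\C(z)$, so $\Pi_\C'(z;h)=h$. The function $(x,t)\mapsto\varphi_p(x)-t$ is Lipschitz. Hence there are $c_1,c_2>0$ such that, for small $\tau>0$,
$$
\|\Pi_\C(z+\tau h)-z-\tau h\|=\dist(z+\tau h,\C)\ge c_1\big[(s^p+\tau^p)^{1/p}-s\big]\ge c_2\tau^p.
$$
In the second case, $\mu$ and $t$ have positive limits along $z+\tau h$. By (\ref{coord}), $x_i(\tau)$ is comparable to $\tau^{1/(p-1)}=\tau^{q-1}=o(\tau)$. The $i$th component of $\Pi_\C'(z;h)$ is therefore zero, and the remainder is at least a positive multiple of $\tau^{q-1}$. So B-differentiability of any larger order fails. By Lemma \ref{lem:ss}(i), semismoothness of that order fails too.
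\end{proof}

\begin{corollary}\label{cor:global}
Let $p\in(1,\infty)\setminus\{2\}$ and $r=\max\{p,q\}$. The largest order for which $\Pi_{\K_p}$ is semismooth everywhere, or B-differentiable everywhere, is
$$\min\Big\{r-2,\ \frac1{r-1}\Big\}\le\gamma.$$
Equality holds exactly when $r=2+\gamma$. In particular, for $1\le p\le\infty$, the projection $\Pi_{\K_p}$ is strongly semismooth if and only if $p\in\{1,2,\infty\}$.
\end{corollary}
\begin{proof}
By (\ref{moreau}) we may assume $p<2$, and then $p-1=1/(r-1)$. Since $m\ge2$, both singular cases of Theorem \ref{thm:schO} occur. The case $p=2$ follows from Proposition \ref{prop:suff}. For $p\in\{1,\infty\}$, known from \cite{DST}, the mapping $\Pi_\C$ is piecewise linear and Lemma \ref{lem:ss} applies.
\end{proof}

\begin{remark}\rm
Corollary \ref{cor:global} shows that Theorem \ref{thm:gap} is sharp.
\begin{itemize}
\item[(i)] The differentiable norm $\varphi_{1+\gamma}$ has order $\gamma$ and violates the conclusion of part (i) at $a=e_1$.
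\item[(ii)] Its dual $\varphi_{2+\gamma}$ is $C^2$, has order $\gamma$, and violates the conclusion of part (ii).
\item[(iii)] For a $C^{k,\alpha}$ norm, $k\in\{2,3\}$, whose dual is not $C^2$, parts (ii) and (iii) bound the order by $\min\{\gamma,1/(k+\alpha-1)\}$. This value is attained by $\varphi_r$ with $r=\max\{2+\gamma,k+\alpha\}$. The bound $1/3$ is attained by the real analytic norm $\varphi_4$.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:C}

Local $C^{1,1}$ regularity is the exact condition for the two-element formula at a nonzero boundary point of an orthogonally invariant norm cone. At a power singularity, that formula is replaced by an explicit continuum. For Schatten cones with $1<p<\infty$, both the B-subdifferential and the order of the directional approximation are now known at every point, and these cones attain the universal bounds of Theorem \ref{thm:gap}. For norms that are neither $C^{1,1}$ nor of type $p$, we have only the limiting description (\ref{lim}). Evaluating it for other singularities, and using (\ref{main}) to characterize strong regularity in Schatten norm conic optimization, remain to be done.

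\begin{thebibliography}{99}\small
\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{CMS} R. Chen, J. Ma and D. Sun, On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone, arXiv:2509.03977, 2025.
\bibitem{Cla} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{DLMS} A. Daniilidis, A. Lewis, J. Malick and H. Sendov, Prox-regularity of spectral functions and spectral sets, J. Convex Anal. 15 (2008), 547--560.
\bibitem{DSW} C. Ding, E. Sarabi and S. Wang, Twice epi-differentiability of spectral functions and its applications, arXiv:2602.05357, 2026.
\bibitem{DSST18} C. Ding, D. Sun, J. Sun and K.-C. Toh, Spectral operators of matrices, Math. Program. 168 (2018), 509--531.
\bibitem{DSST20} C. Ding, D. Sun, J. Sun and K.-C. Toh, Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian, SIAM J. Optim. 30 (2020), 630--659.
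\bibitem{DST} C. Ding, D. Sun and K.-C. Toh, An introduction to a class of matrix cone programming, Math. Program. 144 (2014), 141--179.
\bibitem{FP} S. Fitzpatrick and R. R. Phelps, Differentiability of the metric projection in Hilbert space, Trans. Amer. Math. Soc. 270 (1982), 483--501.
\bibitem{FGH} M. P. Friedlander, A. Goodwin and T. Hoheisel, From perspective maps to epigraphical projections, arXiv:2102.06809, 2021.
\bibitem{LS} A. S. Lewis and H. S. Sendov, Twice differentiable spectral functions, SIAM J. Matrix Anal. Appl. 23 (2001), 368--386.
\bibitem{MS} J. Malick and H. S. Sendov, Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices, Set-Valued Anal. 14 (2006), 273--293.
\bibitem{MSZ} F. Meng, D. Sun and G. Zhao, Semismoothness of solutions to generalized equations and the Moreau-Yosida regularization, Math. Program. 104 (2005), 561--581.
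\bibitem{Mig} F. Mignot, Contr\^ole dans les in\'equations variationelles elliptiques, J. Funct. Anal. 22 (1976), 130--185.
\bibitem{QS} L. Qi and J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993), 353--367.
\bibitem{Zar} E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in \emph{Contributions to Nonlinear Functional Analysis}, Academic Press, 1971, 237--424.
\bibitem{ZZZ} Y. Zhang, J. Zhang and L. Zhang, Variational analysis of the orthogonally invariant norm cone of symmetric matrices, arXiv:2302.05560, 2023.
\end{thebibliography}

\end{document}
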